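# Latent Energy-Score Transfer Bounds for Geometry-Preserving Decoders: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Regueiro-Espino, Thome and Gallinari bound the Energy Score (ES) of a decoded forecast, above and below, in terms of its latent ES when the decoder is bi-Lipschitz. They also show that the coefficients of the forecast dispersion are optimal for exponents $\beta\in(0,1]$. We give a short, self-contained proof of the whole theorem. The slack in each bound is a sum of two nonnegative terms, which proves the bounds. The same decomposition proves optimality, because a nonnegative differentiable function has zero derivative wherever it vanishes. The proof needs no auxiliary limit lemma and evaluates no score. It also extends optimality to every $\beta\in(0,2)$.

## 1 Introduction

Probabilistic surrogates for partial differential equations often make their forecasts in the latent space of an autoencoder. Recent models also compute distributional losses there [Regueiro-Espino et al., 2025, Greenbury et al., 2026, Mifsut Benet et al., 2026], although the forecasts are ultimately judged in physical space. Transforming forecasts and observations preserves the propriety of a score [Allen et al., 2022, Pic et al., 2024], but it can change how two forecasts are ranked [Du, 2020]. A quantitative comparison of the two scores is therefore needed.

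Theorem 1 of Regueiro-Espino et al. [2025] provides this comparison for the ES. Theirs is the only proof we know. Its first part derives two inequalities by elementary estimates. Its second, much longer part shows that their dispersion coefficients cannot be lowered. That part proves a limit lemma by two applications of L'Hôpital's rule, builds a separate family of examples for each bound, computes twelve moments and scores in closed form, and evaluates two limits.

Our observation is that *the first part already contains the information that these computations extract*. It shows that a certain pointwise slack is nonnegative. A zero of this slack is therefore a minimum, and splitting a point forecast located there costs nothing to first order. The dispersion, in contrast, grows at least linearly.

We keep several ingredients from Regueiro-Espino et al. [2025]: the elementary estimates behind the inequalities, and the idea of testing optimality with a diagonal decoder and two-point forecasts. The simplification lies in deducing optimality from the proof of the inequalities.

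**Contributions.**

- We prove both bounds and the optimality of both coefficients from one slack decomposition. As in the original proof, optimality holds already in the Euclidean plane, with a linear decoder and exact reconstruction.
- We extend optimality to all $\beta\in(0,2)$ and to every injective linear decoder between Euclidean spaces.
- We show that in the maximum norm the bounds are attained, so no limit is needed at all. In Euclidean spaces, a limiting argument is unavoidable for the lower bound unless the two Lipschitz constants coincide.

## 2 Background

**Problem** Let $\mathcal X$ (physical) and $\mathcal Z$ (latent) be normed spaces. Let $e:\mathcal X\to\mathcal Z$ be a measurable encoder. For $0<\ell\le L<\infty$, a decoder $g:\mathcal Z\to\mathcal X$ is *$(\ell,L)$-bi-Lipschitz* if

$$\ell\|z-z'\|\le\|g(z)-g(z')\|\le L\|z-z'\|\qquad\text{for all }z,z'.$$

We fix an observation $x\in\mathcal X$ and write $r=\|g(e(x))-x\|$ for its reconstruction error.

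**Latent and physical scores** Let $\beta\in(0,2)$, and let $Z,Z'$ be independent draws from a latent forecast $P$. The latent and physical *dispersions* are

$$D_Z=\mathbb E\|Z-Z'\|^\beta,\qquad D_X=\mathbb E\|g(Z)-g(Z')\|^\beta .$$

The Energy Scores [Gneiting and Raftery, 2007] of $P$ at $e(x)$, and of its image $g(P)$ at $x$, are

$$ES_Z=\mathbb E\|Z-e(x)\|^\beta-\tfrac12D_Z,\qquad ES_X=\mathbb E\|g(Z)-x\|^\beta-\tfrac12D_X. \tag{1}$$

**Powers of sums** Put $\alpha_\beta=\max(1,2^{\beta-1})$ and $\tau_\beta=1/\alpha_\beta$. We use the classical $c_r$-inequality [Loève, 1977],

$$(a+b)^\beta\le\alpha_\beta\,(a^\beta+b^\beta),\qquad a,b\ge0. \tag{2}$$

For $\beta>1$ it follows from convexity. For $\beta\le1$, scale to $a+b=1$ and use $s^\beta\ge s$ on $[0,1]$.

If $D_Z<\infty$, every term in (1) is finite. Indeed, $\mathbb E\|Z-z\|^\beta$ is finite for some $z$ by Tonelli's theorem, hence for all $z$ by (2), and $g$ is Lipschitz.

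## 3 Methodology

We first state the theorem, with the meaning of optimality made explicit. We then describe the idea of the proof and two of its consequences.

**Transfer bounds** The result to be proved is the following.

**Theorem 1** (Transfer bounds; Regueiro-Espino et al., 2025)**.** *Suppose that $g$ is $(\ell,L)$-bi-Lipschitz, $\beta\in(0,2)$ and $D_Z<\infty$. Then $B^-\le ES_X\le B^+$, where*

$$\begin{aligned}
B^+&=\alpha_\beta L^\beta\,ES_Z+\frac{\alpha_\beta L^\beta-\ell^\beta}{2}\,D_Z+\alpha_\beta r^\beta,\\
B^-&=\tau_\beta \ell^\beta\,ES_Z-\frac{L^\beta-\tau_\beta\ell^\beta}{2}\,D_Z-r^\beta .
\end{aligned}\tag{3}$$

*For every $\beta\in(0,1]$ and all $0<\ell\le L$, replacing either fraction in (3) by a smaller number makes the corresponding bound false. This is so even for a linear decoder on the Euclidean plane with $e=g^{-1}$.*

Appendix A contains the complete proof.

**Splitting a point forecast** Each bound can lose in two places: in the distances from the samples to the observation, and in the distances between samples. Start from a point forecast at which the bound is exact, and move half of its mass a distance $t$. If we move it along the appropriate axis of the decoder, the second loss remains zero. The first loss is $o(t)$, since it starts at its minimum. The dispersion is $t^\beta/2$, so no positive multiple of it can be spared.

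**All exponents** The argument needs only a point forecast at which the bound is exact and the slack is smooth. For $\beta>1$ we obtain one by allowing a reconstruction error.

**Proposition 2** (Optimality for all exponents)**.** *Let $\beta\in(0,2)$. Let $g$ be any injective linear map between Euclidean spaces, with smallest singular value $\ell$ and largest singular value $L$. If either fraction in (3) is lowered, the corresponding bound fails for some encoder, observation and two-point forecast.*

**Equality cases** Whether a single example can certify optimality depends on the norm.

**Proposition 3** (Attainment)**.**

1. *Let $\beta\in(0,1]$ and $0<\ell\le L$. On $\mathbb R^2$ with the maximum norm, each bound is attained with $D_Z>0$, a linear decoder and $e=g^{-1}$.*
2. *Under the hypotheses of Theorem 1, if both spaces are Euclidean, $\ell<L$ and $D_Z>0$, then $ES_X>B^-$.*

Both propositions are proved in Appendix B. Neither is used in the proof of Theorem 1.

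## 4 Conclusion

The transfer bounds and their optimality follow from the same fact, the nonnegativity of a pointwise slack. Averaging the slack gives the bounds, and perturbing one of its zeros gives optimality. This removes the limit lemma and the score computations of the original proof, and shows that the dispersion coefficients are optimal throughout $0<\beta<2$.

## A Transferability of the Energy Score

*Proof of Theorem 1.* **The bounds.** The triangle inequality through $g(e(x))$ and the bi-Lipschitz property give, for every $z$,

$$\|g(z)-x\|\le L\|z-e(x)\|+r,\qquad \ell\|z-e(x)\|\le\|g(z)-x\|+r .$$

By (2), the following two functions are therefore nonnegative:

$$\begin{aligned}
F^+(z)&=\alpha_\beta\big(L^\beta\|z-e(x)\|^\beta+r^\beta\big)-\|g(z)-x\|^\beta,\\
F^-(z)&=\|g(z)-x\|^\beta+r^\beta-\tau_\beta\ell^\beta\|z-e(x)\|^\beta .
\end{aligned}$$

Substituting (1) into (3) expresses the two slacks as

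$$\begin{aligned}
B^+-ES_X&=\mathbb E F^+(Z)+\tfrac12\big(D_X-\ell^\beta D_Z\big),\\
ES_X-B^-&=\mathbb E F^-(Z)+\tfrac12\big(L^\beta D_Z-D_X\big).
\end{aligned}\tag{4}$$

Since $\ell^\beta D_Z\le D_X\le L^\beta D_Z$, both slacks are nonnegative.

**Optimality.** Let $\beta\le1$. On the Euclidean plane take $g=\operatorname{diag}(\ell,L)$, $e=g^{-1}$ and $x=0$, so that

$$F^+(z)=L^\beta\|z\|^\beta-\|g(z)\|^\beta,\qquad F^-(z)=\|g(z)\|^\beta-\ell^\beta\|z\|^\beta .$$

For the upper bound put $F=F^+$, $u=(0,1)$ and $v=(1,0)$. For the lower bound put $F=F^-$ and exchange $u$ and $v$. In both cases $F(u)=0$.

For $0<t\le1$, let $P$ be uniform on $\{u,\,u+tv\}$. Then $Z-Z'$ is a multiple of $v$, so the last term in the relevant line of (4) vanishes. Hence

$$\text{slack}=\tfrac12F(u+tv),\qquad D_Z=\tfrac12t^\beta. \tag{5}$$

We have already shown that $F\ge0$, so $u$ is a minimum of $F$. Since $F$ is differentiable away from the origin, its derivative at $u$ is zero. The slack is thus $o(t)$ as $t\to0$, whereas $D_Z\ge t/2$. Lowering the fraction in (3) by $\varepsilon>0$ subtracts $\varepsilon D_Z$ from the slack, which makes it negative for small $t$. $\square$

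The proof of the bounds uses only distances. It applies unchanged when $g$ is defined only on a subset of $\mathcal Z$ that contains $e(x)$ and carries $P$.

## B Extended results

### B.1 Optimality for all exponents

*Proof of Proposition 2.* For the upper bound put $F=F^+$ and choose unit vectors $u,v$ with $\|g(u)\|=L$ and $\|g(v)\|=\ell$. For the lower bound put $F=F^-$ and exchange $u$ and $v$. Take $e\equiv0$, so that $r=\|x\|$. We choose $x$ to make $F(u)=0$:

- If $\beta\le1$, take $x=0$.
- If $\beta>1$, for the upper bound take $x=-g(u)$. Then $F^+(u)=2^{\beta-1}\cdot2L^\beta-(2L)^\beta=0$.
- If $\beta>1$, for the lower bound take $x=g(u)/2$. Then $F^-(u)=2(\ell/2)^\beta-2^{1-\beta}\ell^\beta=0$.

With $P$ uniform on $\{u,u+tv\}$, (5) holds as before. In each case $u\ne e(x)$ and $g(u)\ne x$, so $F$ is smooth near its minimum $u$. By Taylor's theorem the slack is $O(t^2)$. This is $o(D_Z)$ because $\beta<2$, so the fraction cannot be lowered. $\square$

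For $\beta>1$ these examples have $r>0$. In that range we do not claim optimality under the additional constraint $r=0$.

### B.2 Equality cases

*Proof of Proposition 3.* 1. Use the example of Appendix A with the maximum norm, for which $g$ is still $(\ell,L)$-bi-Lipschitz, and set $t=\ell/L$. Then $\|u+tv\|=\|u\|$ and $\|g(u+tv)\|=\|g(u)\|$. Hence $F(u+tv)=F(u)=0$, and (5) gives zero slack with $D_Z>0$.

2\. Suppose that $ES_X=B^-$, and write $z_0=e(x)$. Both terms on the right of the second line of (4) then vanish, and each is the expectation of a nonnegative variable. Since $D_Z>0$, there are points $z\ne z'$ with

$$F^-(z)=F^-(z')=0,\qquad\|g(z)-g(z')\|=L\|z-z'\|.$$

The condition $F^-(z)=0$ forces equality throughout

$$\tau_\beta\ell^\beta\|z-z_0\|^\beta\le\tau_\beta\|g(z)-g(z_0)\|^\beta\le\|g(z)-x\|^\beta+r^\beta .$$

Thus $\|g(z)-g(z_0)\|=\ell\|z-z_0\|$, and likewise for $z'$.

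Let $m=(z+z')/2$. The point $g(m)$ lies within $\tfrac L2\|z-z'\|=\tfrac12\|g(z)-g(z')\|$ of both $g(z)$ and $g(z')$, so it is their midpoint. The parallelogram law, applied in both spaces, now gives

$$\|g(m)-g(z_0)\|^2=\ell^2\|m-z_0\|^2-\tfrac14(L^2-\ell^2)\|z-z'\|^2<\ell^2\|m-z_0\|^2 .$$

This contradicts the bi-Lipschitz property. $\square$
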